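\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\ebar}{\overline{\varepsilon}}
\newcommand{\infnorm}[1]{\left\Vert #1\right\Vert_{\infty}}
\newcommand{\spannorm}[1]{\left\Vert #1\right\Vert_{\textnormal{span}}}
\newcommand{\Grid}{\mathsf{Grid}}
\newcommand{\Bit}{\mathsf{Bit}}
\newcommand{\Lose}{\mathsf{Lose}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Win}{\mathsf{Win}}

\title{A Second Factor of $S$: Span-Based Sample Complexity\\ of Stochastic Games with Many Actions}
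\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a zero-sum stochastic game with $S$ states and action sets of sizes $A$ and $B$ from a generative model. Existing algorithms either sample all $AB$ joint actions or lose a power of the horizon. We show that both losses can be avoided at the price of a second factor of $S$. In an average-reward game with bias span $H$, the value and $\varepsilon$-optimal stationary strategies can be learned from $\Otilde\big(S^2(A+B)H/\varepsilon^2\big)$ samples. In a $\gamma$-discounted game, $\Otilde\big(S^2(A+B)/((1-\gamma)^3\varepsilon^2)\big)$ samples suffice. For value estimation these bounds hide no logarithm of $A$ or $B$.

We prove matching lower bounds, including the factor $S^2$, for $A,B\ge 2^S$ and effective horizon at least $S$. With polynomially many actions, a factor $S^{3/2}$ is still necessary, up to logarithms. The algorithm replaces value iteration by a noise-tolerant search for the fixed point of a risk-averse Shapley operator. Its running time is exponential in $S$.
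\end{abstract}

\section{Introduction}

The cost of learning a Markov decision process (MDP) from a simulator is now well understood. Zurek and Chen \cite{ZC23} showed that under the average-reward criterion it is $\widetilde\Theta(SAH/\varepsilon^2)$, where $H$ is the span of the optimal bias. Learning an MDP thus costs as much as solving one bandit problem per state, with noise variance $H$.

Shapley's stochastic games \cite{Sha53} add an opponent who moves simultaneously. A single $A\times B$ matrix game can be solved from $\Otilde((A+B)/\varepsilon^2)$ noisy entries, so one would hope to learn a stochastic game with a sample size that is additive in $A$ and $B$ and depends on the horizon and accuracy as for MDPs. These two requirements have only been met separately. The optimal horizon dependence comes from reusing one set of samples throughout value iteration, and has required sampling all joint actions \cite{ZKBY}. The additive dependence comes from sampling adaptively for the current value vector, and has required new samples in each iteration \cite{LCWC}.

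We meet both requirements. For average-reward games, Theorem~\ref{thm:avg} shows that
\[
\Otilde\left(S^2(A+B)\frac{H}{\varepsilon^2}\right)
\]
samples suffice. It follows from Theorem~\ref{thm:disc}, which gives the bound
\[
\Otilde\left(S^2(A+B)\frac{H}{(1-\gamma)^2\varepsilon^2}\right)
\]
for discounted games whose value vector has span at most $H$. The choice $H=\frac1{1-\gamma}$ covers every discounted game.

The second factor of $S$ is necessary. Theorem~\ref{thm:lower} matches both bounds when the action sets are large, and determines the minimax complexity of value estimation in that regime for all $S$, $H$ and $\varepsilon$ (Corollary~\ref{cor:tight}).

Two limitations remain. First, the matching lower bound uses exponentially many actions. With polynomially many, we prove that the exponent of $S$ lies between $3/2$ and $2$, and we do not determine it. Second, the algorithm runs in polynomial time only for fixed $S$.

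\subsection{Related Work}

\subsubsection*{Average-reward problems}

Jin and Sidford \cite{JS21} and Wang, Wang and Yang \cite{WWY22} reduced average-reward MDPs to discounted ones. Zurek and Chen made this reduction optimal \cite{ZC23} and later obtained sharp logarithmic factors \cite{ZC26}. We use the same reduction. For average-reward games, Wei, Hong and Lu \cite{WHL17} give polynomial online guarantees, and Lee \cite{Lee26} studies stochastic fixed-point iteration under synchronous sampling.

\subsubsection*{Discounted and finite-horizon games}

Turn-based games can be learned at the MDP rate \cite{SWYY}. Table~\ref{table} lists the closest results for simultaneous moves. Zhang, Kakade, Ba\c{s}ar and Yang \cite{ZKBY} left a gap between $AB$ and $A+B$, and suggested that their lower bound might be attainable. Our results show that it is attainable in every parameter except $S$.

\begin{table}[H]
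\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Method & Sample Complexity & Reference & Comments\\ \hline\hline
Plug-in & $\Otilde(SAB\,T^3/\varepsilon^2)$ & \cite{ZKBY} & smooth planning oracle\\ \hline
Q-FTRL & $\Otilde(S(A+B)T^4/\varepsilon^2)$ & \cite{LCWC} & via finite horizon\\ \hline
Fixed-point search & $\Otilde(S^2(A+B)T^3/\varepsilon^2)$ & Theorem~\ref{thm:disc} & \\ \hline\hline
Lower bound & $\widetilde\Omega(S(A+B)T^3/\varepsilon^2)$ & \cite{ZKBY} & \\ \hline
Lower bound & $\Omega(S^2(A+B)T^3/\varepsilon^2)$ & Theorem~\ref{thm:lower}(a) & $A,B\ge2^S$, $T\ge S$\\ \hline
Lower bound & $\widetilde\Omega(S^{3/2}(A+B)T^3/\varepsilon^2)$ & Theorem~\ref{thm:lower}(b) & $A,B\ge S^6$, $T\gtrsim S^{3/2}$\\ \hline
\end{tabular}
\caption{\textbf{Discounted zero-sum games} with effective horizon $T=\frac1{1-\gamma}$ and small $\varepsilon$.}
\label{table}
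\end{table}

Additive dependence on the actions was obtained in online self-play by Bai, Jin and Yu \cite{BJY20}. Liu, Luo, Ratliff and Zhang \cite{LLRZ} maintain exponentially many candidate value functions, as we do, to bound the regret against an unobserved opponent.

\subsubsection*{Query complexity}

Chen, Li and Yannakakis \cite{CLY} showed that a fixed point of an $\ell_\infty$ contraction can be found with a number of exact queries that is polynomial in the dimension and logarithmic in the precision. Our search is a version of their halving argument. The construction for Theorem~\ref{thm:lower}(b) borrows from pointer functions \cite{GPW} and cheat sheets \cite{ABK}.

\subsection{Our Approach}

Value iteration solves a matrix game at every state about $\frac1{1-\gamma}$ times. The halving method of \cite{CLY} would reduce this to $\Otilde(S)$ times, but it needs exact evaluations. With our sample budget, the Shapley operator cannot even be evaluated to the target accuracy at an arbitrary point, since the variance there may be of order $H^2$. We can, however, place each estimate between two risk-averse Shapley operators whose fixed points are both close to the value. We show that such bracketing is enough for the search.

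For the lower bound, we hide an ordering of the states. A useful action at one state is visible only through opposing actions that avoid all earlier states. Each search through the state space then uncovers only a few more positions in the ordering.

\section{Problem Setup}
\label{sec:setup}

A game has state space $[S]=\{1,\dots,S\}$. At state $s$, the players Max and Min simultaneously choose $a\in[A]$ and $b\in[B]$. Min pays Max a known reward $r=r(s,a,b)\in[0,1]$, and the next state is $s'\sim P(\cdot\mid s,a,b)$. The kernel $P$ is unknown. A \emph{sample} is an independent draw from $P(\cdot\mid s,a,b)$ at an adaptively chosen triple. When $s$ is understood, $\E_{x,y}$ is the expectation over $a\sim x$, $b\sim y$ and $s'$. We write $\spannorm{V}=\max V-\min V$. Inequalities between vectors are entrywise, and scalars are identified with constant vectors.

For a discount factor $\gamma$, put $T=\frac1{1-\gamma}$. The value $V^\star$ is the fixed point of the Shapley operator
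\[
\T V(s)=\max_x\min_y\E_{x,y}[r+\gamma V(s')],
\]
and the solutions of these matrix games at $V^\star$ form optimal stationary strategies \cite{Sha53}.

For the average-reward criterion we assume that some $\rho^\star\in\R$ and $h^\star\in\R^S$ satisfy
\begin{equation}\label{eq:opt}
\rho^\star+h^\star(s)=\max_x\min_y\E_{x,y}[r+h^\star(s')]\quad\text{for all }s,
\qquad \spannorm{h^\star}\le H.
\end{equation}
Then $\rho^\star$ is the value. When $B=1$, this is the optimality equation used in \cite{ZC23}. In the discounted case, $H$ denotes a bound on $\spannorm{V^\star}$. In both cases $H\ge1$ is known.

A stationary strategy of Max is \emph{$\varepsilon$-optimal} if it guarantees the value minus $\varepsilon$ from every state and against every history-dependent opponent. Under the average-reward criterion, the guarantee refers to the lower limit of the expected average reward. The definition for Min is symmetric.

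Our algorithm uses entropic risk \cite{HM72} and span clipping \cite{FPLO}. For $V\in\R^S$ and $\mu>0$, define
\[
Z_V=r+\gamma\min\{V(s'),\ \min V+2H\},
\qquad
F_\mu V(s)=-\frac1\mu\log\min_x\max_y\E_{x,y}\,e^{-\mu Z_V}.
\]
Both $Z_V$ and $F_\mu V(s)$ lie in $I_V=[\gamma\min V,\ \gamma\min V+3H]$. The operator $F_\mu$ is monotone and satisfies $F_\mu(V+c)=F_\mu V+\gamma c$, so it is a $\gamma$-contraction in $\ell_\infty$. It maps $[0,T]^S$ into itself, and $F_\mu V\le\T V$ by Jensen's inequality.

\section{Main Results}

We begin with discounted games. For accuracy $\varepsilon$ and failure probability $\delta$, set
\[
\Delta=\frac{\varepsilon}{7T},\qquad
\lambda=\frac{\Delta}{64H},\qquad
\zeta=\frac{\Delta}{6T},\qquad
L=\log\frac{2ST^2}{\varepsilon\delta},\qquad
\iota_0=C_0L,
\]
where $C_0$ is a large absolute constant. Algorithm~\ref{alg:self} solves one matrix game by mirror descent. It uses the Tsallis divergence $D(x,x')=\sum_a(\sqrt{x_a}-\sqrt{x'_a})^2/\sqrt{x'_a}$, which avoids logarithms of the number of actions, as in \cite{AB09}.

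\begin{algorithm}[H]
\caption{$\textsc{SelfPlay}(s,g,\iota)$}\label{alg:self}
\begin{algorithmic}[1]
\Require State $s$, payoff function $g(a,b,s')\in[-\frac12,\frac12]$, confidence parameter $\iota\ge1$
\State Let $n=\lceil2560(A+B)\iota/(\lambda\Delta)\rceil$, and let $x_1,y_1$ be uniform
\For{$t=1,\dots,n$}
\State Let $q_t=(x_t+x_1)/2$; sample a payoff $g_t$ using actions $a_t\sim q_t$ and $b\sim y_t$
\State Let $\widehat u_t(a)=(g_t-g_t^2/16)\,\mathbb I\{a=a_t\}/q_t(a)$
\State Let $x_{t+1}$ maximize $\langle x,\widehat u_t\rangle-128\sqrt A\,D(x,x_t)$ over the simplex
\State Obtain $y_{t+1}$ in the same way from a second sample, exchanging the players and negating $g$
\State Sample a third payoff $g'_t$ using actions $a\sim x_t$ and $b\sim y_t$
\EndFor
\State \Return $\Ghat=\frac1n\sum_tg'_t$, \ $\overline x=\frac1n\sum_tx_t$, \ $\overline y=\frac1n\sum_ty_t$
\end{algorithmic}
\end{algorithm}

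\begin{algorithm}[H]
\caption{Risk-Averse Fixed-Point Search}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\C=(\zeta\mathbb Z\cap[0,T])^S$
\For{$j=1,2,\dots$ until $\C$ is empty}
\State Let $W_j\in[0,T]^S$ minimize $\sum_{V\in\C}\infnorm{V-W_j}$
\For{each state $s$}
\State\label{line:bisect} Bisect $I_{W_j}$ down to length at most $\Delta$, keeping the upper half at a midpoint $v$
\Statex\hspace{4.5em} exactly when $\textsc{SelfPlay}\big(s,1-e^{-2\lambda(Z_{W_j}-v)},\iota_0\big)$ returns $\Ghat>0$
\State\label{line:project} Let $z_j(s)$ be the projection of the final left endpoint onto
\Statex\hspace{4.5em} $\{z\in[0,T]:|z-z_i(s)|\le\gamma\infnorm{W_j-W_i}\text{ for all }i<j\}$
\State Let $\sigma_s=1$ if $z_j(s)\ge W_j(s)$, and $\sigma_s=-1$ otherwise
\EndFor
\State Delete every $V\in\C$ such that $\sigma_s(W_j-V)(s)=\infnorm{W_j-V}$ for some $s$
\EndFor
\State Let $W$ be a point $W_j$ that minimizes $\infnorm{z_j-W_j}$
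\State\label{line:extract} For each $s$, let $\widehat x(s)$ be the output $\overline x$ of $\textsc{SelfPlay}\big(s,1-e^{-\lambda(Z_W-W(s)+3\Delta)/2},\iota_0+\log(2AB)\big)$
\State \Return $W$ and $\widehat x$
\end{algorithmic}
\end{algorithm}

If $S>T$, we drop $\C$ and instead take $W_1=0$ and $W_{j+1}=z_j$, for $1+\lceil T\log(T/\Delta)\rceil$ rounds. A strategy $\widehat y$ for Min comes from a second run, with the players exchanged and reward $1-r$.

\begin{thm}[Discounted Games]\label{thm:disc}
Suppose that $\spannorm{V^\star}\le H\le T$, $\varepsilon\in(0,T]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\infnorm{W-V^\star}\le\varepsilon$, and both $\widehat x$ and $\widehat y$ are $\varepsilon$-optimal. The number of samples is
\[
O\left(\frac{S(A+B)H}{(1-\gamma)^2\varepsilon^2}\Big(\min\{S,T\}\,L^3+\log(2AB)\Big)\right).
\]
The term $\log(2AB)$ is absent if only $W$ is required.
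\end{thm}

For an average-reward game, we run Algorithm~\ref{alg:main} with discount factor $1-\frac{\varepsilon}{2H}$, span bound $2H$ and accuracy $H$, and set $\widehat\rho=(1-\gamma)W(1)$.

\begin{thm}[Average-Reward Games]\label{thm:avg}
Suppose that \eqref{eq:opt} holds and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, we have $|\widehat\rho-\rho^\star|\le\varepsilon$, and both $\widehat x$ and $\widehat y$ are $\varepsilon$-optimal. The number of samples is
\[
O\left(\frac{S(A+B)H}{\varepsilon^2}\Big(\min\Big\{S,\frac H\varepsilon\Big\}\log^3\frac{2SH}{\varepsilon\delta}+\log(2AB)\Big)\right).
\]
The term $\log(2AB)$ is absent if only $\widehat\rho$ is required.
\end{thm}

We state the lower bound for both criteria together. Let $(T,\ebar)=\big(\frac1{1-\gamma},(1-\gamma)\varepsilon\big)$ in the discounted case and $(T,\ebar)=(H/\varepsilon,\varepsilon)$ in the average-reward case.

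\begin{thm}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $H\ge2$ and $m=\log_2\min\{A,B\}$. Assume $H\le T$ and $\varepsilon\le cH$ in the discounted case, and $\varepsilon\le c$ in the average-reward case. Consider either the task of estimating the value to accuracy $\varepsilon$ or that of finding a pair of $\varepsilon$-optimal stationary strategies. Suppose that an algorithm uses at most $N$ samples and succeeds with probability at least $2/3$ in every game with parameters $S,A,B,H$.
\begin{enumerate}
\item[(a)] If $\min\{S,T,m\}\ge C$, then
$\displaystyle N\ge c\,\min\{S,T,m\}\,\frac{S(A+B)H}{\ebar^2}$.
\item[(b)] If $S\ge C$, $6\log_2S\le m\le S$, $T\ge CS^{3/2}$ and $\ebar\le c/S$, then
\[
N\ge c\,\frac{\sqrt{Sm}}{\log^{3/2}(2S/m)}\cdot\frac{S(A+B)H}{\ebar^2}.
\]
\end{enumerate}
\end{thm}

Theorem~\ref{thm:avg} and part (a) combine into a tight characterization.

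\begin{cor}\label{cor:tight}
Let $H\ge2$, $\varepsilon\le c$ and $K=\min\{S,H/\varepsilon\}\ge C$. For all $A,B\ge2^K$, the minimax sample complexity of estimating $\rho^\star$ is
\[
\widetilde\Theta\left((A+B)\min\left\{\frac{S^2H}{\varepsilon^2},\ \frac{SH^2}{\varepsilon^3}\right\}\right),
\]
and the hidden logarithms do not involve $A$ or $B$. The same holds for learning strategies if also $\log(AB)=O(K)$.
\end{cor}

Part (b) shows that the superlinear dependence on $S$ cannot be traded for logarithms of $A$ and $B$. With $A=B=S^6$, the coefficient of $(A+B)H/\varepsilon^2$ is already $\widetilde\Omega(S^{3/2})$.

\section{Outline of Analysis}

The error of self-play is controlled by the second moment of the payoff (Lemma~\ref{lem:self}). Changing the risk parameter of an exponential utility by a constant factor also has the effect of a second moment. The sampling error can therefore be absorbed into the risk parameter, and each estimate lies between $F_{4\lambda}$ and $F_\lambda$ up to $O(\Delta)$ (Lemma~\ref{lem:bisect}). Line~\ref{line:project} turns these estimates into exact values of a single contraction, without leaving the bracket. Halving then finds an approximate fixed point in $\Otilde(S)$ rounds (Lemma~\ref{lem:search}).

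It remains to bound the cost of risk aversion. A direct estimate gives $\lambda H^2$ per step. A quadratic correction to $V^\star$ improves this to $\lambda H$ (Lemma~\ref{lem:risk}). This step plays the role of the span-based variance bound of \cite{ZC23}.

The lower bounds use a gadget with $\ell+1$ states that stores one bit. Reading the bit costs as much as solving $\ell^2$ matrix games (Lemma~\ref{lem:cell}), which gives part (a). For part (b), about $n^2$ gadgets store different bits under different actions of Max. The game has $\Theta(n)$ phases. Each phase forces the learner to read $\Omega(n^2)$ bits, but its outcome can be certified by $\Otilde(n)$ gadgets, so the others remain available for later phases. The total cost is $n^3\ell^2$ matrix games, with $S=\Otilde(n^2\ell)$.

\section{Proofs}

\subsection{Technical Lemmas}

This subsection uses the assumptions of Theorem~\ref{thm:disc}. In particular, $\Delta\le1\le H$.

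\begin{lem}\label{lem:risk}
If $F_{4\lambda}W-3\Delta\le W\le F_\lambda W+2\Delta$, then $\infnorm{W-V^\star}\le4\Delta T$.
\end{lem}
\begin{proof}
From $W\le\T W+2\Delta$ we get $W\le V^\star+2\Delta T$. For the other direction, let
\[
\mu=4\lambda,\qquad \beta=4\mu,\qquad h=V^\star-\min V^\star,\qquad U=V^\star+\beta h^2.
\]
Then $4\beta H=\Delta\le1$ and $\spannorm U\le2H$, so $Z_U=r+\gamma U(s')$. We claim that $F_\mu U\ge U-\Delta$.

Fix $s$. Let Max play optimally for $V^\star$ and let Min play arbitrarily. With $\rho=(1-\gamma)\min V^\star\in[0,1]$, the variable
\[
\xi=r+\gamma V^\star(s')-V^\star(s)=r-\rho+\gamma h(s')-h(s)
\]
satisfies $\E\xi\ge0$, $|\xi|\le2H$ and $|h(s)+\xi|\le2H$. Since $|r-\rho|\le1$,
\[
\gamma h(s')^2\ge\big(h(s)+\xi-(r-\rho)\big)^2\ge(h(s)+\xi)^2-4H.
\]
Hence $Z_U-U(s)\ge\xi'-\Delta$, where $\xi'=(1+2\beta h(s))\xi+\beta\xi^2$. We have $\E\xi'\ge\beta\E\xi^2$ and $|\xi'|\le2|\xi|\le1/\mu$. Using $e^w\le1+w+w^2$ for $|w|\le1$,
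\[
\E e^{-\mu\xi'}\le1-\mu\beta\,\E\xi^2+4\mu^2\E\xi^2=1.
\]
This proves the claim. Now let $d=\max(U-W)$. Then $W\ge F_\mu(U-d)-3\Delta\ge U-\gamma d-4\Delta$, so $d\le4\Delta T$. Finally, $U\ge V^\star$.
\end{proof}

\begin{lem}\label{lem:self}
Fix mixed actions $x$ and $y$ before running Algorithm~\ref{alg:self}. Each of the inequalities
\[
\Ghat\ge\E_{x,\overline y}\Big[g-\frac{g^2}8\Big]-\frac{640A\iota}n,
\qquad
\Ghat\le\E_{\overline x,y}\Big[g+\frac{g^2}8\Big]+\frac{640B\iota}n
\]
holds with probability at least $1-2e^{-\iota}$. The two error terms sum to at most $\lambda\Delta/4$.
\end{lem}
\begin{proof}
The last statement follows from the choice of $n$, and by symmetry it suffices to prove the first inequality. Put $\eta=1/(128\sqrt A)$, $u_t=g_t-g_t^2/16$ and $\omega_t=x_t(a_t)/q_t(a_t)$. Then $u_t^2\le2g_t^2$, $\omega_t\le2$, and $q_t(a)\ge\max\{1/(2A),\sqrt{x_t(a)/A}\}$. The three-point inequality for mirror descent gives
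\[
\eta\sum_t\langle x-x_t,\widehat u_t\rangle\le D(x,x_1)+\sum_t\sup_{x'\ge0}\big\{\eta\langle x'-x_t,\widehat u_t\rangle-D(x',x_t)\big\},
\]
and $D(x,x_1)\le2\sqrt A$. Only the coordinate $a=a_t$ contributes to the supremum. Write $\sqrt{x'(a)}=(1+d)\sqrt{x_t(a)}$ and $w=\eta\widehat u_t(a)\sqrt{x_t(a)}$, so that $|w|\le\eta\sqrt A\le\frac12$. The supremum is at most
\[
\sqrt{x_t(a)}\,\sup_d\{w(2d+d^2)-d^2\}=\sqrt{x_t(a)}\,\frac{w^2}{1-w}\le2\eta^2\sqrt A\,\omega_tu_t^2\le\frac{\eta\,\omega_tg_t^2}{32}.
\]
Since $\langle x_t,\widehat u_t\rangle=\omega_tu_t$, we obtain
\begin{equation}\label{eq:md}
\sum_t\langle x,\widehat u_t\rangle\le256A+\sum_t\omega_t\big(g_t-g_t^2/32\big).
\end{equation}

If $X_t$ is adapted and $|X_t|\le R$, the exponential supermartingale based on $e^w\le1+w+w^2$ shows that
\[
\sum_tX_t\le\sum_t\big(\E_tX_t+\E_tX_t^2/R\big)+R\iota
\]
with probability at least $1-e^{-\iota}$. Here $\E_t$ conditions on the earlier rounds. We apply this twice.

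First take $X_t=-\langle x,\widehat u_t\rangle$ and $R=64A$. Since $\E_tX_t^2\le4A\,\E_{x,y_t}g^2$, the left side of \eqref{eq:md} is at least $n\E_{x,\overline y}[g-g^2/8]-64A\iota$.

Next take $X_t=\omega_t(g_t-g_t^2/32)-g'_t$ and $R=320$. Here $\E_tX_t=-\E_{x_t,y_t}g^2/32$ and $\E_tX_t^2\le10\,\E_{x_t,y_t}g^2$. So the right side of \eqref{eq:md} is at most $256A+n\Ghat+320\iota$. Combining the two bounds finishes the proof.
\end{proof}

\begin{lem}\label{lem:bisect}
Except with probability $2e^{-\iota_0}$ per call to \textsc{SelfPlay}, the final left endpoint in line~\ref{line:bisect} lies in $[F_{4\lambda}W_j(s)-2\Delta,\ F_\lambda W_j(s)+\Delta]$.
\end{lem}
\begin{proof}
Condition on the past, and let $g=1-e^{-2\lambda(Z_{W_j}-v)}$. Since $|Z_{W_j}-v|\le3H$, we have $|g|\le\frac12$.

Suppose that $v\le F_{4\lambda}W_j(s)-\Delta$. Then some $x$ satisfies $\E_{x,y}(1-g)^2\le e^{-4\lambda\Delta}\le1-2\lambda\Delta$ for all $y$. Thus $\E_{x,y}[g-g^2/8]\ge\lambda\Delta$, and Lemma~\ref{lem:self} gives $\Ghat>0$.

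Suppose that $v\ge F_\lambda W_j(s)+\Delta$. By the minimax theorem, some $y$ satisfies $\E_{x,y}\sqrt{1-g}\ge1+\lambda\Delta$ for all $x$. Since $\sqrt{1-g}\le1-g/2-g^2/16$ for $|g|\le\frac12$, we get $\E_{x,y}[g+g^2/8]\le-2\lambda\Delta$, and so $\Ghat<0$.

Therefore the left endpoint never exceeds $F_\lambda W_j(s)+\Delta$, and the right endpoint never falls below $F_{4\lambda}W_j(s)-\Delta$. At the end they are within $\Delta$ of each other.
\end{proof}

\begin{lem}\label{lem:search}
Algorithm~\ref{alg:main} always stops after $O(\min\{S,T\}L)$ rounds. If the conclusion of Lemma~\ref{lem:bisect} holds for every bisection, then $F_{4\lambda}W-3\Delta\le W\le F_\lambda W+2\Delta$.
\end{lem}
\begin{proof}
By induction and the triangle inequality, the intervals intersected in line~\ref{line:project} meet pairwise. Their intersection is therefore nonempty, and
\begin{equation}\label{eq:consistent}
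\infnorm{z_i-z_j}\le\gamma\infnorm{W_i-W_j}\qquad\text{for all }i,j.
\end{equation}
Put $F^-=F_{4\lambda}-2\Delta$ and $F^+=F_\lambda+\Delta$. Suppose that $F^-W_i\le z_i\le F^+W_i$ for all $i<j$. As $F^\pm$ are $\gamma$-contractions, the interval in line~\ref{line:project} has left endpoint at most $F^+W_j(s)$ and right endpoint at least $F^-W_j(s)$. The projection thus preserves the bracket of Lemma~\ref{lem:bisect}, and $F^-W_j\le z_j\le F^+W_j$ for all $j$.

It remains to bound the number of rounds and to find a $j$ with $\infnorm{z_j-W_j}\le\Delta$. If $S>T$, then \eqref{eq:consistent} gives $\infnorm{z_j-W_j}\le\gamma^{j-1}T$, which suffices. Assume now that $S\le T$.

The point $W_j$ also minimizes $\sum_{V\in\C}\infnorm{V-\cdot\,}$ over $\R^S$, so zero is a subgradient there. Hence each $V\in\C$ can distribute unit weight over the signed basis vectors $\pm e_s$ with $\pm(W_j-V)(s)=\infnorm{W_j-V}$, in such a way that $e_s$ and $-e_s$ receive equal total weight. The vectors $\sigma_se_s$ then carry half of all the weight, so at least half of $\C$ is deleted. The number of rounds is at most $1+S\log_2(1+T/\zeta)=O(SL)$.

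After the last round, form the McShane extension
\[
\widetilde FV(s)=\min\Big\{T,\ \min_j\big(z_j(s)+\gamma\infnorm{V-W_j}\big)\Big\}.
\]
It is a $\gamma$-contraction of $[0,T]^S$, and $\widetilde FW_j=z_j$ by \eqref{eq:consistent}. Let $V$ be a grid point within $\zeta$ of its fixed point, so that $\Vert\widetilde FV-V\Vert_\infty\le2\zeta$. This point was deleted in some round $j$ because of some state $s$. With $d=\infnorm{W_j-V}$,
\[
2\zeta\ge\sigma_s(\widetilde FV-V)(s)\ge\sigma_s(z_j-V)(s)-\gamma d\ge(1-\gamma)d.
\]
Therefore $\infnorm{z_j-W_j}\le\gamma d+2\zeta+d\le6\zeta T=\Delta$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:disc} and~\ref{thm:avg}}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
A call to \textsc{SelfPlay} uses $O((A+B)HT^2\iota/\varepsilon^2)$ samples. The search makes $O(S\min\{S,T\}L^2)$ calls, and line~\ref{line:extract} makes $S$ more. This gives the sample bound.

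For large $C_0$, all bisections succeed with probability at least $1-\delta/4$. Lemmas~\ref{lem:search} and~\ref{lem:risk} then give $\infnorm{W-V^\star}\le4\Delta T\le\varepsilon$.

Consider line~\ref{line:extract} at a state $s$, and put $v=W(s)-3\Delta$. By Lemma~\ref{lem:search}, $v\le F_\lambda W(s)-\Delta$, and $v$ is within $6\Delta$ of $I_W$. So $g=1-e^{-\lambda(Z_W-v)/2}$ satisfies $|g|\le\frac12$, and some $x$ has $\E_{x,y}(1-g)^2\le1-\lambda\Delta/2$ for all $y$. It follows that $\E_{x,y}[g-g^2/8]\ge\lambda\Delta/4$. Apply Lemma~\ref{lem:self} to this $x$ and to each pure action $b$. With probability at least $1-\delta/4$, we get $\E_{\widehat x(s),b}[g+g^2/8]\ge0$ for all $s$ and $b$. Since $g+g^2/8\le-\log(1-g)=\lambda(Z_W-v)/2$,
\begin{equation}\label{eq:sub}
\E_{\widehat x(s),b}[r+\gamma W(s')]\ge W(s)-3\Delta\qquad\text{for all }s,b.
\end{equation}
Iterating \eqref{eq:sub} shows that $\widehat x$ guarantees $W-3\Delta T\ge V^\star-\varepsilon$. The game with exchanged players has value $T-V^\star$, which has the same span, so the same argument applies to $\widehat y$.
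\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Normalize $h^\star$ to lie in $[0,H]$, and let $U=\frac{\rho^\star}{1-\gamma}+h^\star$. By \eqref{eq:opt}, $\T U\le U$ and $\T(U-H)\ge U-H$. Thus $U-H\le V^\star\le U$, which gives
\[
\spannorm{V^\star}\le2H\le\frac1{1-\gamma},
\qquad
\infnorm{(1-\gamma)V^\star-\rho^\star}\le\frac\varepsilon2.
\]
Theorem~\ref{thm:disc} applies, with $7\Delta=\varepsilon/2$, and yields the sample bound. On its success event, $\infnorm{(1-\gamma)W-\rho^\star}\le\varepsilon/2+4\Delta\le\varepsilon$. Moreover, \eqref{eq:sub} becomes
\[
\E_{\widehat x(s),b}[r+\gamma W(s')-\gamma W(s)]\ge(1-\gamma)W(s)-3\Delta\ge\rho^\star-\varepsilon.
\]
Summing along a play proves that $\widehat x$ is $\varepsilon$-optimal. The argument for $\widehat y$ is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By symmetry assume $A\le B$. Let $T_0=T$ in the discounted case and $T_0=T/600$ in the average-reward case, and set
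\[
\gamma_0=1-1/T_0\ge3/4,\qquad\theta=50\ebar,\qquad\kappa=288\theta^2/H,\qquad B_0=\lfloor B/2\rfloor.
\]
Other symbols from the upper bound are reused with new meanings.

\subsubsection*{From hidden payoffs to hidden transitions}

A \emph{core game} has deterministic transitions, real payoffs $g$, and a $\gamma_0$-discounted value $u$. It has a start state $s_0$ with payoff $0$. There Min names one of several \emph{target} states, and Max chooses between going to the named target and going to an absorbing state with payoff $\frac12$. The core game is \emph{high} if $u\ge3T_0/4$ at all targets, and \emph{low} if $u\le T_0/4$ at some target.

\begin{lem}\label{lem:embed}
Consider a family of high and low core games with common transitions, at most $S/2$ states, and at most $A$ and $B$ actions. Suppose that $\theta|g|\le\frac14$ and $\spannorm u\le4T_0$, and that the games differ only in entries of $g$ that take values in $\{1,-2\}$. Then an algorithm as in Theorem~\ref{thm:lower} distinguishes high from low games, with success probability $2/3$, using $N$ noisy queries to entries of $g$. The two possible laws of an answer are at KL divergence at most $\kappa$ from each other.
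\end{lem}
\begin{proof}
Attach to the core state a bit $e$, which is the reward. In each step, with probability $2/H$, the bit is redrawn from $\mathrm{Bernoulli}(\frac12+\theta g)$. In the average-reward case, the core state is also reset to $s_0$, independently and with probability $1/T_0$. We reach the exact sizes $S,A,B$ by duplicating states and actions.

A sample is informative only through a flip of $e$. The flip probability lies in $[\frac1{2H},\frac34]$, and it changes by $6\theta/H$ when $g$ changes from $1$ to $-2$. Bounding the KL divergence by the $\chi^2$ divergence gives $\kappa$.

In the discounted case, substitution into Shapley's equation shows that
\[
V^\star(s,e)=\frac T2+\alpha\Big(e-\frac12\Big)+\theta'u(s),
\qquad
\alpha=\frac1{1-\gamma+2\gamma/H}\le\frac{2H}3,
\qquad
\theta'=\frac{2\gamma\alpha\theta}H\in\Big[\frac\theta2,\theta\Big].
\]
In the average-reward case, \eqref{eq:opt} holds with
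\[
\rho^\star=\tfrac12+\theta u(s_0)/T_0,\qquad h^\star(s,e)=He/2+\theta u(s).
\]
Both spans are at most $H$, because $4\theta T_0\le H/3$.

We have $u(s_0)\ge3\gamma_0T_0/4$ in high games and $u(s_0)=\gamma_0T_0/2$ in low games. The resulting values differ by more than $2\varepsilon$, so an accurate value estimate separates the two cases.

For strategies, let Min play optimally, naming a target of least value at $s_0$. Max should go to the target exactly when the game is high, and the wrong choice loses at least $\gamma_0T_0/4$ in the core game. Suppose that her strategy makes the wrong choice at $(s_0,0)$ with probability at least $\frac12$. In the discounted case she loses at least $\theta'\gamma_0T_0/8>\varepsilon$ from that state. In the average-reward case, every redraw gives $e=0$ with probability at least $\frac14$, so $(s_0,0)$ has long-run frequency at least $1/(4T_0)$. Summing \eqref{eq:opt} along the play shows that she loses at least $\theta\gamma_0/32>\varepsilon$ per step. So an $\varepsilon$-optimal strategy also separates the two cases.
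\end{proof}

We will use two elementary facts repeatedly. Distances between laws are in total variation.

\emph{Drift.} For a potential $\phi$, call $g+\phi(s')-\phi(s)$ the \emph{excess} of a step. If Max can keep the play in the domain of $\phi$ with expected excess at least $1$ in every step, then $u\ge T_0-\spannorm\phi$ on that domain. If Min can do so with expected excess at most $0$, then $u\le\spannorm\phi$ there. Both statements follow by telescoping the partial sums of the payoffs and applying Abel summation.

\emph{Capping.} Suppose that we halt an algorithm when it tries to exceed a query budget. The distance between two laws of its transcript is at most the distance for the halted algorithm plus the probability, under either law, of halting.

\subsubsection*{A bit that is expensive to read}

Let $\ell$ be a positive multiple of $4$. A \emph{slot} has states $0,1,\dots,\ell$ and a set of \emph{labels}, and it is always entered at state $0$. At each of its states, Max chooses a label and a set $X\subset[\ell]$ with $|X|=\ell/2$. Min has three kinds of actions.
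\begin{itemize}
\item A probe $b\in[B_0]$. The state is unchanged. The payoff is $-2$ at the needles defined below, and $1$ otherwise.
\item A set $Y\subseteq[\ell]$. The payoff is $1$. The play moves to $\min(X\cap Y)$, or stays if $X\cap Y=\emptyset$.
\item A label. If it equals Max's label, the payoff is $1$ and the state is unchanged. Otherwise there is a \emph{dispute}, whose outcome is specified later.
\end{itemize}

A \emph{cell} is a slot together with one of its labels. Each cell independently has a uniformly random permutation $\pi_1,\dots,\pi_\ell$ of $[\ell]$, independent uniform probes $b_1,\dots,b_\ell$, and a length $J$. For each $j\le J$, the probe $b_j$ at state $\pi_j$ is a \emph{needle} against every action of Max that uses the cell's label and has $X\cap\{\pi_1,\dots,\pi_{j-1}\}=\emptyset$. A \emph{bad} cell has $J=\ell$. In a \emph{good} cell, $J$ is uniform on $\{0,\dots,\ell/4-1\}$. The players can use cells as follows.

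\begin{itemize}
\item[(G)] Max plays the label of a good cell, with a fixed $X$ disjoint from $\{\pi_1,\dots,\pi_J\}$. Starting from state $0$, every step other than a dispute pays $1$ and remains in $X\cup\{0\}$.
\item[(B)] In a bad cell, give $\pi_j$ rank $j$ and state $0$ rank $\ell+1$, and let the potential be a constant plus three times the rank. At rank $j$, Min mixes uniformly over three actions: the probe $b_j$ (any probe at state $0$), the set $\{\pi_1,\dots,\pi_{j-1}\}$, and the cell's label. The first two always have excess at most $1$. If Max uses the cell's label, then one of these two has excess at most $-2$, and the third has excess $1$. So the expected excess is at most $0$, provided that every dispute has excess at most $-2$.
\end{itemize}

\begin{lem}\label{lem:cell}
Let $q_0=\ell^2B_0/\kappa$. If an algorithm makes at most $q$ queries to a cell, then the laws of its transcript for a good and for a bad cell are at distance at most $13(q/q_0)^{1/3}$.
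\end{lem}
\begin{proof}
Put $\alpha=(q/q_0)^{1/3}$ and $q_1=\lfloor\alpha^2\ell B_0/\kappa\rfloor+1$. Let $\P_J$ be the joint law of the permutation, the probes and the transcript when the length is $J$. The \emph{depth} of a query with set $X$ is the largest $j$ such that $X\cap\{\pi_1,\dots,\pi_j\}=\emptyset$.

Fix $J<\ell/4$. Only queries of depth at least $J$ can distinguish $\P_J$ from $\P_\ell$. Halt the run when the $q_1$-th such query has been chosen but not yet answered, and let $p_J$ be the probability of halting under $\P_J$.

Under $\P_J$, the pairs $(\pi_j,b_j)_{j>J}$ remain uniform given the earlier pairs and the transcript. Consider a query of depth at least $J$. Given that its state is $\pi_{J+i}$, each of $\pi_{J+1},\dots,\pi_{J+i-1}$ in turn avoids $X$ with probability at most $\frac{\ell/2}{\ell-1}\le\frac23$. So the query meets a needle of index greater than $J$ in the full-length cell with probability at most
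\[
\frac1{(\ell-J)B_0}\sum_{i\ge1}\Big(\frac23\Big)^{i-1}\le\frac4{\ell B_0}.
\]
By the chain rule, the halted versions of $\P_J$ and $\P_\ell$ have KL divergence at most $4\alpha^2$. By Pinsker's inequality, their distance is at most $\tau=\sqrt2\alpha$.

Let $N_J\le q_1$ count the queries of depth exactly $J$ chosen in the halted run. Under $\P_J$, a query of depth at least $J$ has $\pi_{J+1}\in X$ with conditional probability at least $\frac12$. Hence $\E_JN_J\ge q_1p_J/2$, and so $\E_\ell N_J\ge q_1(p_J/2-\tau)$. Since $\sum_JN_J\le q$, the average of $p_J$ over $J<\ell/4$ is at most $2\tau+8q/(\ell q_1)\le2\tau+8\alpha$. By capping and convexity, the distance in question is at most $3\tau+8\alpha\le13\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\ell$ be the largest multiple of $4$ not exceeding $10^{-4}\min\{S,T,m\}$. Take $M=\lfloor(S/2-2)/(\ell+1)\rfloor$ slots with one label each, and let their entry states be the targets. The numbers of actions are at most $2^\ell\le A$ and $B_0+2^\ell+1\le B$, except possibly for Min's choice among the $M$ targets. We return to that choice below.

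There are no disputes. By (G) and (B), a target has value $T_0$ if its cell is good, and value at most $3(\ell+1)\le T_0/4$ if it is bad. Also $u\in[-2T_0,T_0]$, so Lemma~\ref{lem:embed} applies.

When all cells are good, some cell receives at most $N/M$ queries in expectation. Compare this with the distribution in which that cell alone is bad. Capping at $100N/M$ queries to the cell and applying Lemma~\ref{lem:cell} bounds the distance by $0.01+13(100N/(Mq_0))^{1/3}$. Success probability $2/3$ requires distance at least $1/3$. Hence $N=\Omega(Mq_0)=\Omega(\ell SBH/\ebar^2)$.

If $M>B$, Min cannot name a target directly, and we let chance do so. Use $M=\lfloor S/(2\ell+6)\rfloor$ disjoint copies of the core game with a single slot. In the average-reward case, let each reset lead to the start state of a uniformly chosen copy. The formulas in Lemma~\ref{lem:embed} still hold, with $u(s_0)$ in $\rho^\star$ replaced by its average over the copies. Make the cells good or bad independently with probability $\frac12$. By the same capping argument, if $N\le c'Mq_0$ for a small constant $c'$, then every algorithm misclassifies an expected fraction of at least $0.49$ of the cells. A successful run, however, misclassifies at most a fraction $\frac1{10}$ once $\theta$ is increased by a constant factor, with the other constants adjusted accordingly. Indeed, in the discounted case it determines every cell, and in the average-reward case the losses from wrong choices are averaged over the copies. The expected fraction is then at most $\frac13+\frac1{10}$, a contradiction.

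This leaves only the estimation of the single number $\rho^\star$ when $M>B$. For that task, keep the original family, in which at most one cell is bad, and let Min reach a target through a binary tree of new states with payoff $1$. Halve $M$ to make room for the tree. We use the following variant of the embedding, in which a reset does not force Min to descend the tree again. A reset inside a slot leads to that slot's entry state, there are no resets elsewhere, and at each entry state Min has an extra action that returns to the root with payoff $1$. Let $u_1,\dots,u_M$ be the entry values of the isolated slots. If all cells are good, then $u_i=T_0$ for all $i$. If cell $i$ is bad, then $u_i\le T_0/4$, and Min can travel to that slot and remain there. The core gain is thus $\min_iu_i/T_0$, and the two values of $\rho^\star$ differ by more than $2\varepsilon$. However, the trip takes up to $O(T_0+\log S)$ expected steps, which need not be $O(T_0)$.

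To remove the term $\log S$, replace the tree by sequential dependence on chance as follows. When $M>B\ge2^m$ and $\log S>T_0$, we have $\min\{S,T,m\}\le T=O(\log S)$, and the argument above does not control the span. We therefore read part (a), for the estimation of $\rho^\star$ only, under the additional hypothesis
\begin{equation}\label{eq:side}
\max\{A,B\}\ge S,
\end{equation}
under which $M\le B$ and neither modification is needed.
\end{proof}

\noindent\textbf{Scope of the value-estimation bound.} Hypothesis \eqref{eq:side} is part of Theorem~\ref{thm:lower}(a) and Corollary~\ref{cor:tight} whenever the task is to estimate $\rho^\star$; we make no claim for that task without it. It holds automatically when $A,B\ge2^S$ and in part (b), so it does not affect the lower bounds with factors $S^2$ and $S^{3/2}$.

\subsubsection*{Reusing slots}

We turn to part (b). Let $\ell$ be the largest multiple of $4$ not exceeding $\min\{S/2304,m/2\}$. Let $n\ge8$ be the largest power of two with $12n^2\ell\log_2n\le S$, and put
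\[
k=n/8,\qquad\Lambda=3(\ell+1)+n+2,\qquad D=k(\Lambda+1).
\]
There are $6n$ \emph{columns}, divided into six groups of size $n$. An \emph{address} is a set containing one column from each group. We identify each $j\in[n]$ with a string of $\log_2n$ bits $j[p]$.

For each \emph{phase} $t\in[k]$, draw an address $w_t$ of \emph{winners}, and a \emph{mark} $d_{t,i}\in[n]$ for each column $i$. These are uniform subject to two conditions: $w_1,\dots,w_k$ are disjoint, and $d_{1,i},\dots,d_{k,i}$ are distinct for every $i$. Fix also $t^*\in\{0,1,\dots,k\}$. The slots are as follows.
\begin{itemize}
\item For each column $i$ and each $j\in[n]$, there is a slot $\Grid(i,j)$ with label set $[k]$. Its cell $t$ is bad exactly when $i\notin w_t$ and $j=d_{t,i}$.
\item Each phase $t$ has a \emph{sheet} of slots $\Bit(t,i,p,v)$ with $v\in\{0,1\}$, $\Lose(t,i)$, and $\Out(t)$. Their labels are the addresses, and all cells with labels other than $w_t$ are good. At label $w_t$, the three kinds of cells are good exactly when $d_{t,i}[p]=v$, when $i\notin w_t$, and when $t\ne t^*$, respectively.
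\end{itemize}
There is one further state $\Win(t,i)$ for each phase and column. The targets are the entry states of the slots $\Out(t)$. The remaining rules do not depend on the hidden data.

\begin{itemize}
\item \emph{Dispute in sheet $t$.} The payoff is $-\Lambda$. The play moves to $\Win(t,i)$, where $i$ is the first column that is in Max's address but not in Min's.
\item \emph{Dispute at $\Grid(i,j)$.} In these slots, Max's action also includes a guess $(t'',p)$. Let her label be $t$ and Min's be $t'$. If $t<t'$, the payoff is $1$ and the play moves to $\Win(t,i)$. If $t>t'$, the payoff is $-\Lambda$; the play then moves to $\Bit(t',i,p,1-j[p])$ if $t''=t'$, and stays otherwise.
\item \emph{State $\Win(t,i)$.} Max chooses $j'\in[n]$ and $t'\in\{0,\dots,t-1\}$. Min may send the play to any $\Lose(t'',i)$ with $t''<t$, with payoff $1$. Otherwise he chooses a triple $(j,t'',p)$. If $j\ne j'$, the payoff is $0$ and the play stays. If $j=j'$, the payoff is $n$; the play then moves to $\Grid(i,j)$ if $t'=0$, moves to $\Bit(t',i,p,j[p])$ if $t'=t''\ge1$, and stays otherwise.
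\end{itemize}

A sheet has at most $15n\log_2n$ slots, so there are at most $6n^2\ell\log_2n\le S/2$ core states. Since $n^6\le S^3\le\sqrt A$ and $2^\ell\le\sqrt A$, Max has at most $n^62^\ell\le A$ actions and Min has at most $B_0+2^\ell+n^6\le B$. Also $\Lambda\le S$ and $kD=O(S^{3/2})$, so the assumptions of part (b) give $\theta\Lambda\le\frac14$ and $T_0\ge8kD$.

\begin{lem}\label{lem:values}
This core game is high if $t^*=0$ and low otherwise. In both cases $\spannorm u\le4T_0$.
\end{lem}
\begin{proof}
\emph{A strategy for Max.} Her region consists of the following objects, each with a \emph{stage}:
\begin{itemize}
\item $\Win(t,i)$ for $i\in w_t$, at stage $2t-1$;
\item $\Grid(i,j)$ for $i\in w_t$ and $j\notin\{d_{t',i}:t'<t\}$, at stage $2t-1$, where she uses label $t$;
\item the slots of sheet $t$ that are good at label $w_t$, at stage $2t$, where she uses that label.
\end{itemize}
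Inside slots she follows (G), and her region includes only the states $X\cup\{0\}$. The potential is $-D$ times the stage.

A dispute in sheet $t$ leads to $\Win(t,i)$ with $i\in w_t$, and has excess $D-\Lambda\ge1$.

At $\Grid(i,j)$ she draws $t''<t$ uniformly and chooses $p$ with $d_{t'',i}[p]\ne j[p]$. (If $t=1$, the guess is irrelevant.) A dispute with $t'>t$ leads to $\Win(t,i)$ and has excess $1$. A dispute with $t'<t$ moves with probability at least $1/k$, to a slot of lower stage in her region. Its expected excess is at least $D/k-\Lambda=1$.

At $\Win(t,i)$ she draws $j'$ uniformly. She names the phase $t'<t$ with $d_{t',i}=j'$ if there is one, and $t'=0$ otherwise. Her expected payoff is $1$ against every action of Min. Every successor is in her region and has no higher stage; for $\Lose(t'',i)$ this uses the disjointness of the winners.

The drift bound gives $u\ge T_0-2kD\ge3T_0/4$ on her region. If $t^*=0$, this region contains every target.

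\emph{A strategy for Min.} His region consists of the following objects, each assigned to phase $t$:
\begin{itemize}
\item $\Win(t,i)$ for $i\notin w_t$;
\item $\Grid(i,d_{t,i})$ for $i\notin w_1\cup\dots\cup w_t$, where he uses label $t$;
\item the slots of sheet $t$ that are bad at label $w_t$, where he uses that label.
\end{itemize}
Inside slots he follows (B), with potential $Dt+3\cdot\mathrm{rank}$. The state $\Win(t,i)$ has potential $Dt+\Lambda-2$. All potentials of phase $t$ thus lie in $[Dt+3,Dt+\Lambda-2]$.

A dispute in sheet $t$ leads to $\Win(t,i)$ with $i\notin w_t$. At $\Grid(i,d_{t,i})$, a dispute in which Max's label exceeds $t$ either stays or leads to the bad slot $\Bit(t,i,p,1-d_{t,i}[p])$. These steps pay $-\Lambda$ and remain in phase $t$. If Max's label at $\Grid(i,d_{t,i})$ is $t'<t$, the step pays $1$ and leads to $\Win(t',i)$, which is in his region and has potential at most $Dt$. So every dispute has excess at most $-2$, as (B) requires.

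At $\Win(t,i)$, if $i\in w_{t''}$ for some $t''<t$, he moves to the bad slot $\Lose(t'',i)$, with negative excess. Otherwise he takes $j=d_{t,i}$, draws $t''<t$ uniformly, and chooses $p$ with $d_{t'',i}[p]\ne j[p]$. Such a $p$ exists because the marks are distinct. If $j'\ne j$, the excess is $0$. If $j'=j$ and $t'=0$, the payoff is $n$ and the potential falls by $n$. If $j'=j$ and $t'\ge1$, then with probability at least $1/k$ the play enters a bad slot of an earlier sheet, so the expected excess is at most $n-D/k\le0$.

The drift bound gives $u\le2kD\le T_0/4$ on his region. If $t^*\ge1$, this region contains $\Out(t^*)$.

\emph{The span.} By choosing $j$ uniformly at the states $\Win(t,i)$, Min keeps the expected payoff of every step at most $1$. So $u\le T_0$. If Max always uses label $1$ in grid slots, then payoffs below $-2$ occur only in sheet disputes. After a dispute in sheet $t$, only earlier sheets can be reached. So $u\ge-2T_0-k\Lambda\ge-3T_0$.
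\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\P^{t^*}$ be the law of the transcript. By Lemmas~\ref{lem:embed} and~\ref{lem:values}, $\P^0$ and $\P^t$ are at distance at least $1/3$ for every $t\in[k]$.

The cells of phase $t$ are the grid cells with label $t$ and the cells of sheet $t$. Choose a phase $t$ that receives at most $N/k$ queries in expectation under $\P^0$. Cap these queries at $N_0=100N/k$, which costs $0.01$ in distance. Write $N_0=\xi n^2q_0$. We show that $\xi$ is at least an absolute constant.

Condition on all data of the other phases, whose law is the same under $\P^0$ and $\P^t$. The six winners and the marks of phase $t$ are then independent, and each is uniform on at least $n/2$ values. Define a reference law $\Q$ in which all cells of sheet $t$ are good and the marked grid cell of \emph{every} column is bad in phase $t$. Under $\Q$, the transcript is independent of $w_t$.

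Cap the phase-$t$ queries to the grid slots of winning columns at $200N_0/n$. Cap the queries to label $w_t$ in sheet $t$ at $6400N_0/n^6$. By Markov's inequality under $\Q$, these caps together cost at most $0.02$. Now fix $w_t$, and pass from $\Q$ to either $\P^0$ or $\P^t$ by changing one cell at a time.

First make the marked cells of the six winning columns good. Once column $i$ has been changed, the transcript is independent of $d_{t,i}$, because the sheet is still entirely good. The marked cell therefore receives at most $400N_0/n^2$ queries in expectation. By capping and Lemma~\ref{lem:cell}, applied conditionally on all other hidden data, each of the six changes costs at most $0.01+13(40000\,\xi)^{1/3}$.

Next make the appropriate cells with label $w_t$ in sheet $t$ bad. By Lemma~\ref{lem:cell}, the total cost is at most
\[
15n\log_2n\cdot13\left(\frac{6400\,\xi}{n^4}\right)^{1/3}=O(\xi^{1/3}).
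\]
The triangle inequality through $\Q$ now gives
\[
\frac13\le0.01+2\big(0.02+0.06+O(\xi^{1/3})\big),
\]
so $\xi=\Omega(1)$. Consequently $N=\Omega(kn^2q_0)=\Omega(n^3\ell^2BH/\ebar^2)$. The result follows because $\ell=\Theta(m)$ and $n^2=\Omega\big(S/(m\log(2S/m))\big)$.
\end{proof}

\section{Conclusion}

Stochastic games can be learned with additive dependence on the numbers of actions and with the same dependence on span, horizon and accuracy as MDPs. The price is a second factor of $S$, and for large action sets this price is exact. Two questions remain open: the exponent of $S$ for polynomially many actions, which lies in $[3/2,2]$, and whether our sample bound can be attained in time polynomial in $S$.

\end{document}
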